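# Inverse optimal control of network-coupled subsystems: Finite-hop costs and a universal control weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverse optimal control for identical linear subsystems coupled through a symmetric graph matrix $M$. The spectrum of $M$ lies in a compact interval on which the modal systems are controllable. A stabilizing protocol that is polynomial in $M$ is given, and control weights have the form $H\otimes R$ with $R$ fixed. We show that a protocol which is optimal on each network for some quadratic cost is optimal on all of them for one cost that is polynomial in $M$. The possible weights $H=r(M)$ are exactly the positive multiples of a single polynomial.

Our main result is that, for single-input subsystems, this polynomial always divides the determinant $\Delta$ of the modal controllability matrix. Hence $H=\Delta(M)$ serves every optimal protocol, whatever its range. With $d$ states per subsystem, this weight couples inputs at most $d(d+1)/2$ hops apart, or $d(d-1)/2$ hops if the dynamics are coupled through the states only. Both bounds are exact for every $d$. With two inputs, a universal weight need not exist.

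## I. Introduction

### A. Motivation

Gao and Mahajan [1] solve the linear quadratic problem for network-coupled subsystems whose state and control weights are polynomials in the coupling matrix. Such costs involve finitely many hops, but the optimal gain usually involves the whole network. Their consensus example is an exception in which a finite-hop cost produces a finite-hop protocol.

This suggests a converse question. If a finite-hop protocol is optimal for some cost, is it optimal for a finite-hop cost? The model in [1] also allows the *inputs* of distant subsystems to be coupled in the cost, although none of its numerical examples does so. Is that freedom ever needed, and how much of it?

Inverse optimal control goes back to Kalman [2]; see also [3]. The closest work on networks is that of Jovanović [4], who gives a frequency-domain test for inverse optimality of spatially invariant controllers and examines the spatial extent of the weights in examples. Costs for particular cooperative protocols are constructed in [5], [6]. McCurdy, Collins and Jensen [7] give conditions under which an optimal gain is completely decentralized, and show that for diffusion this requires a coupled cost. We know of no general description of the finite-hop control weights that can occur.

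General theorems on polynomial solutions of parameter-dependent matrix inequalities [8] assume strict feasibility, which can fail here. We use sums of squares instead, as Pillai and Willems [9] did for dissipative distributed systems. Our existence result rests on a theorem of Fernando, Ruiz and Scheiderer [10], and our treatment of real zeros borrows from Marshall's proof of his strip theorem [11]. For one input, Marshall's theorem readily gives the weight $\Delta(M)^2$. We show that the first power suffices and cannot in general be reduced.

### B. Contributions of this paper

Under the controllability and stability assumptions of Section II, we prove the following.

- For any number of inputs, every optimal finite-hop protocol $K$ has a finite-hop cost. Its possible control couplings are the positive multiples of one polynomial $r_K$ (Theorem 1).
- For one input, $r_K$ divides $\Delta$, which depends on the plant alone (Theorem 2).
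- For every state dimension there are examples with $r_K=\Delta$ and $\Delta$ of the largest possible degree (Theorem 3 and Corollary 1).
- For $d=4m+1$, a protocol that uses no communication can have $\deg r_K\ge(d-1)^2/4$ (Theorem 4).
- For one fixed two-input subsystem with uncoupled dynamics, every positive polynomial occurs as $r_K$ (Proposition 3).
- On long cycles these lower bounds also hold for non-polynomial weights, unless the state weight spans almost the whole diameter (Corollary 3).

### C. Notations and definitions

We write $\mathrm i$ for the imaginary unit, $\mathbb F=\mathbb R(\lambda)$ for the field of real rational functions, and $F^\sim(s)=F(-s)^\top$. For a matrix polynomial $F(\lambda)=\sum_kF_k\lambda^k$, put $F[M]=\sum_kM^k\otimes F_k$.

The *range* of a block matrix indexed by the nodes of a graph is the largest distance between two nodes whose block is nonzero. The zero matrix has range $0$. Thus $F[M]$ has range at most $\deg F$.

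## II. System model and problem formulation

### A. System model

Fix a compact interval $\Lambda=[\lambda_-,\lambda_+]$ with $\lambda_-<\lambda_+$. A *network* is a real symmetric matrix $M=[m_{ij}]$, of any size $n$, with spectrum in $\Lambda$. As in [1], subsystem $i$ has state $x_i\in\mathbb R^d$, input $u_i\in\mathbb R^{d_u}$, and dynamics

$$\dot x_i=Ax_i+Bu_i+\sum_jm_{ij}(Dx_j+Eu_j).$$

Put $A_\lambda=A+\lambda D$ and $B_\lambda=B+\lambda E$, and stack the states and inputs into vectors $x$ and $u$. A *protocol* is a real matrix polynomial $K(\lambda)$, applied as $u=-K[M]x$.

### B. System performance and the inverse problem

Fix $R\succ0$. For symmetric $\mathcal Q\succeq0$ and $H\succ0$, consider

$$J=\int_0^\infty\big(x^\top\mathcal Qx+u^\top(H\otimes R)u\big)\,dt.$$

The protocol is *optimal for* $(H,\mathcal Q)$ if, from every initial state, it minimizes $J$ among the controls for which $x(t)\to0$.

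Let $r(\lambda)$ be a real polynomial and $Q(\lambda)$ a real symmetric matrix polynomial, with $r>0$ and $Q\succeq0$ on $\Lambda$. We call $(r,Q)$ a *finite-hop cost for $K$* if the protocol is optimal for $(r(M),Q[M])$ on every network. We call $r$ its *control coupling*. Unlike in [1], the state weight need not be a single Kronecker product.

**Problem 1.** Determine which protocols have a finite-hop cost, and which control couplings they require.

### C. Assumptions on the model

- **(A1)** For each $\lambda\in\Lambda$, the pair $(A_\lambda,B_\lambda)$ is controllable and $B_\lambda$ has full column rank.
- **(A2)** For each $\lambda\in\Lambda$, the matrix $A_\lambda-B_\lambda K(\lambda)$ is Hurwitz.

## III. Spectral decomposition of the inverse problem

### A. The modal identity

Define $\Psi(s,\lambda)=(sI-A_\lambda)^{-1}B_\lambda$ and

$$\Pi=(I+K\Psi)^\sim R\,(I+K\Psi)-R.$$

Kalman's return difference inequality is

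$$\Pi(\mathrm i\omega,\lambda)\succeq0\quad\text{for all }\lambda\in\Lambda\text{ and all real }\omega\text{ where it is defined}.\tag{1}$$

The next lemma is classical [2], [3].

**Lemma 1.** Assume (A1) and (A2). Fix $\lambda\in\Lambda$, $r>0$ and $Q\succeq0$. The following are equivalent:

1. $K=K(\lambda)$ is optimal for $(A_\lambda,B_\lambda)$ with weights $Q$ and $rR$.
2. Some symmetric $P$ satisfies $B_\lambda^\top P=rRK$ and $Q=rK^\top RK-A_\lambda^\top P-PA_\lambda$.
3. As functions of $s$,
$$\Psi^\sim Q\Psi=r\Pi.\tag{2}$$

*Proof.* Put $F=A_\lambda-B_\lambda K$. Let $P$ solve $F^\top P+PF+Q+rK^\top RK=0$, and set $L=B_\lambda^\top P-rRK$. Statement 2 says that $L=0$. With $v=u+Kx$,

$$x^\top Qx+ru^\top Ru+\tfrac{d}{dt}x^\top Px=rv^\top Rv+2v^\top Lx.$$

So $v=0$ is optimal from every initial state exactly when $L=0$.

Evaluating the Hermitian form of this identity on sinusoids shows that (2) holds exactly when $L(sI-F)^{-1}B_\lambda$ has zero Hermitian part on the imaginary axis. A stable, strictly proper function with this property vanishes. By controllability, this means $L=0$. ∎

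**Proposition 1.** Assume (A1) and (A2).

(a) Suppose the protocol is optimal for $(H,\mathcal Q)$ on a network $M$, and $Mv=\lambda v$ with $v$ real. Then (2) holds at $\lambda$ with $r=v^\top Hv$ and $Q=(v\otimes I)^\top\mathcal Q(v\otimes I)$.

(b) Polynomials $(r,Q)$ with $r>0$ and $Q\succeq0$ on $\Lambda$ form a finite-hop cost if and only if (2) holds identically.

*Proof.* An orthogonal diagonalization of $M$ splits the plant and the protocol into modal systems, as in [1]. It also splits a polynomial cost, so (b) follows from Lemma 1.

For (a), apply the proof of Lemma 1 to the whole network, with $H\otimes R$ in place of $rR$. Multiply the resulting identity by $(v\otimes I)^\top$ on the left and by $v\otimes I$ on the right. ∎

### B. Costs from sums of squares

By (A1), the pair $(A_\lambda,B_\lambda)$ is controllable over $\mathbb F$. Its controller form [12] gives indices $\kappa_j$ and a fraction $\Psi=NS^{-1}$ over $\mathbb F[s]$ with the following properties:

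- Column $j$ of $S$ has degree $\kappa_j$, and column $j$ of $N$ has smaller degree.
- Every polynomial row whose $j$th entry has degree below $\kappa_j$, for each $j$, equals $cN$ for a unique $c\in\mathbb F^{1\times d}$.

Put

$$\Phi=S^\sim\Pi S=(S+KN)^\sim R(S+KN)-S^\sim RS.$$

Then (2) reads $N^\sim QN=r\Phi$.

**Proposition 2.** Let $\sigma=(\lambda-\lambda_-)/(\lambda_+-\lambda)$.

(a) Let $G=G^\sim$ be a matrix over $\mathbb F[s]$ that is positive semidefinite on the imaginary axis for all but finitely many $\lambda\in\Lambda$. Then $G=\sum_l\sigma_la_l^\sim a_l$ for finitely many rows $a_l$ over $\mathbb F[s]$, with $\sigma_l\in\{1,\sigma\}$.

(b) Assume (A1). In any such representation of $\Phi$, each $a_l$ has the form $c_lN$. Moreover, for some polynomial $r>0$ on $\Lambda$, the matrix $Q=r\sum_l\sigma_lc_l^\top c_l$ is polynomial, is positive semidefinite on $\Lambda$, and satisfies (2).

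The proof is in the Appendix.

## IV. The main results: Structure of finite-hop costs

### A. The set of control couplings

**Theorem 1.** Under (A1) and (A2), the following are equivalent:

1. The protocol is optimal for some $(H,\mathcal Q)$ on each member of a family of networks whose eigenvalues are dense in $\Lambda$. The weights may depend arbitrarily on the network.
2. Inequality (1) holds.
3. The protocol has a finite-hop cost.

In this case there is a polynomial $r_K>0$ on $\Lambda$, unique up to a positive constant, with the following property. A polynomial $r>0$ on $\Lambda$ is the control coupling of a finite-hop cost for $K$ if and only if $r_K$ divides $r$.

*Proof.* Statement 1 implies 2 by Proposition 1(a) and continuity. Statement 2 implies 3 by Propositions 2 and 1(b). Clearly 3 implies 1.

Choose a finite-hop cost $(r_0,Q_0)$ for which the rank $k$ of $Q_0$ over $\mathbb F$ is largest. Let $\mathcal W=\ker Q_0\subset\mathbb F^d$. If $(r,Q)$ is another finite-hop cost, then so is the sum of the two. Semidefiniteness gives $\ker(Q+Q_0)=\ker Q\cap\mathcal W$, so $Q\mathcal W=0$ by maximality.

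Let $\mathcal M$ be the $\mathbb R[\lambda]$-module of all polynomial pairs $(r,Q)$, with no sign conditions, such that

$$Q=Q^\top,\qquad\Psi^\sim Q\Psi=r\Pi,\qquad Q\mathcal W=0.\tag{3}$$

Its first components form an ideal. A generator $r_K$ divides $r_0$, so it may be taken positive on $\Lambda$. Every finite-hop cost lies in $\mathcal M$, so divisibility is necessary.

Conversely, let $(r,Q_1)\in\mathcal M$ with $r>0$ on $\Lambda$. If $k=0$ then $Q_1=0$ and we are done. Otherwise let $\pi$ be the sum of the principal $k\times k$ minors of $Q_0$. This is a nonzero polynomial, nonnegative on $\Lambda$.

For all but finitely many $\lambda\in\Lambda$, the number $\pi(\lambda)$ is the product of the positive eigenvalues of $Q_0(\lambda)$, and $Q_1(\lambda)$ vanishes on $\ker Q_0(\lambda)$. By continuity it follows that

$$-CQ_0\preceq\pi Q_1\preceq CQ_0\ \text{ on }\Lambda,\qquad C=\max_\Lambda\|Q_1\|\,\|Q_0\|^{k-1}.$$

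Let the polynomial $\phi_0$ interpolate $1/r_0$ at the zeros of $\pi$ in $\Lambda$, with multiplicities. Then $(1/r_0-\phi_0)/\pi$ is continuous on $\Lambda$, so it lies within $\varepsilon$ of a polynomial $\phi_1$. Hence $\phi=\phi_0+\pi\phi_1$ satisfies $|\phi-1/r_0|\le\varepsilon\pi$. Put

$$Q=(1-\phi r_0)Q_1+\phi rQ_0.$$

The pair $(r,Q)$ satisfies (2). For small $\varepsilon$ we also have $Q\succeq(\phi r-\varepsilon Cr_0)Q_0\succeq0$ on $\Lambda$. ∎

### B. A universal control weight

In the rest of this section $d_u=1$, and we scale $R$ to $1$. Define

$$\mathcal C(\lambda)=[B_\lambda,\ A_\lambda B_\lambda,\ \dots,\ A_\lambda^{d-1}B_\lambda],\qquad\Delta=\pm\det\mathcal C,$$

with the sign that makes $\Delta$ positive on $\Lambda$.

Let $p$ and $p_K$ be the characteristic polynomials of $A_\lambda$ and $A_\lambda-B_\lambda K$. We take $S=p$ and $N=\operatorname{adj}(sI-A_\lambda)B_\lambda$, so that

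$$p_K=p+KN,\qquad\Phi=p_Kp_K^\sim-pp^\sim.\tag{4}$$

For a polynomial $a(s)$ of degree below $d$, the row $c_a$ with $c_aN=a$ is

$$c_a=q\,a(A_\lambda),\qquad q=\text{the last row of }\mathcal C^{-1}.\tag{5}$$

Indeed, $qA_\lambda^jN=s^j$ for $0\le j<d$.

**Theorem 2.** Let $d_u=1$ and assume (A1). For every protocol satisfying (A2) and (1), $r_K$ divides $\Delta$. Thus every such protocol has a finite-hop cost with $H=\Delta(M)$.

*Proof.* If $\Phi=0$, then $(1,0)$ is a finite-hop cost. So let $\Phi\ne0$. We must solve (3) with $r=\Delta$ and $Q$ polynomial.

*Step 1: rows that vanish on $\mathcal W$.* Let $h\in\mathbb F[s]$ be the monic polynomial of largest degree whose square divides $\Phi$. Since $\Phi$ is even in $s$, we have $h^\sim=\pm h$. Hence $\Phi=hh^\sim f$, where $f$ is even and squarefree, say of degree $2e$. Also $\deg h+e\le d-1$.

Put $\chi(s)=\sum_{j=0}^es^j(-s)^j$. For all but finitely many $\lambda\in\Lambda$, the polynomial $f(\mathrm i\omega)$ is nonnegative, has degree $2e$, and has no multiple root. It is therefore positive, and so is

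$$\inf_{\omega\in\mathbb R}f(\mathrm i\omega)/\chi(\mathrm i\omega).$$

This infimum is a semialgebraic function of $\lambda$. It is continuous and positive off a finite set, and near each exceptional point it is bounded below by a power of the distance to that point. So, off a finite set, it is at least $\epsilon(\lambda)^2$ for some nonzero polynomial $\epsilon$.

Apply Proposition 2(a) to $\Phi-\epsilon^2hh^\sim\chi$. This gives a representation of $\Phi$ in which $\epsilon h,\epsilon sh,\dots,\epsilon s^eh$ are among the $a_l$. The finite-hop cost obtained from Proposition 2(b) vanishes on $\mathcal W$, so each row $c_{s^jh}$ does too. By linearity,

$$c_{hg}\mathcal W=0\quad\text{for every }g\text{ of degree at most }e\text{ over any extension field of }\mathbb F.\tag{6}$$

*Step 2: localization.* With $r=\Delta$, (3) is a finite linear system over $\mathbb R[\lambda]$ in the entries of $Q$. By the Smith normal form, solvability amounts to divisibility relations between polynomials, and these can be checked at each complex point.

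It therefore suffices, for each $\lambda_0\in\mathbb C$, to find a solution over $\mathcal O=\mathbb C[[t]]$, where $\lambda=\lambda_0+t^\nu$ for some $\nu\ge1$.

By Puiseux's theorem we can choose $\nu$ so that $f=gg^\sim$ over $\mathbb C((t))$. Then $\Phi=aa^\sim$ with $a=hg$. The least order in $t$ of a coefficient is additive under multiplication of polynomials. It is the same for $a$ and $a^\sim$, and it is nonnegative for $\Phi$. Hence $a,a^\sim\in\mathcal O[s]$.

*Step 3: the uncontrollable quotient.* Let

$$\mathcal T=\mathcal O^d/\mathcal C\mathcal O^d.$$

This is a complex vector space of dimension $\ell=\operatorname{ord}_t\Delta$. By the Cayley–Hamilton theorem, $A_\lambda$ preserves $\mathcal C\mathcal O^d$, so it acts on $\mathcal T$.

Since $K$ is polynomial, $B_\lambda K$ maps $\mathcal O^d$ into $\mathcal C\mathcal O^d$. Thus $A_\lambda-B_\lambda K$ induces the same map on $\mathcal T$ as $A_\lambda$. Both $p$ and $p_K$ annihilate this map, and (4) gives

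$$a(A_\lambda)\,a^\sim(A_\lambda)=0\quad\text{on }\mathcal T.$$

One of the two factors therefore has rank at most $\ell/2$. Since $a^\sim=\pm hg^\sim$ has the same form as $a$, we may assume that it is $a(A_\lambda)$.

The image of this map is a $t$-invariant subspace on which $t$ is nilpotent, so it is killed by $t^{\lfloor\ell/2\rfloor}$. In other words, $t^{\lfloor\ell/2\rfloor}\mathcal C^{-1}a(A_\lambda)$ has entries in $\mathcal O$. By (5), so does $t^{\lfloor\ell/2\rfloor}c_a$.

It follows that $Q=\Delta\,c_a^\top c_a$ has entries in $\mathcal O$. It satisfies $N^\sim QN=\Delta\Phi$, and $Q\mathcal W=0$ by (6). This is the required local solution. ∎

**Remark 1.** The zeros of $\Delta$ lie outside $\Lambda$, so they are not eigenvalues of any network under consideration. They nevertheless govern the control coupling. If $E=0$ and the columns of $D$ are multiples of $B$, then $\Delta$ is constant and $H=I$ always suffices.

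### C. Necessity of the universal weight

**Lemma 2.** Fix $\lambda\in\Lambda$. Suppose $\Phi=\rho hh^\sim$, where $\rho>0$ and the nonzero real polynomial $h$ has only simple, imaginary zeros. Then the only solution $Q\succeq0$ of (2) is $Q=r\rho\,c_h^\top c_h$.

*Proof.* Write $Q=\sum_lc_l^\top c_l$. On the imaginary axis, $\sum_l|c_lN|^2=r\rho|h|^2$. So each $c_lN$ has degree at most $\deg h$ and vanishes at every zero of $h$. Hence each $c_l$ is a multiple of $c_h$. ∎

Call the plant *nonresonant* if, for every $\lambda\in\mathbb C$ and every uncontrollable eigenvalue $s_0$ of $(A_\lambda,B_\lambda)$, the number $-s_0$ is not an eigenvalue of $A_\lambda$.

Let $\delta$ be the least common denominator of $\mathcal C^{-1}$, taken positive on $\Lambda$. It divides $\Delta$ and has the same set of zeros.

**Theorem 3.** Let $d_u=1$ and assume (A1). Suppose the plant is nonresonant and $A_\lambda$ is Hurwitz on $\Lambda$. Then some protocol satisfying (A2) and (1) has $r_K=\delta$. Consequently, for such a plant:

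1. $H=I$ serves all protocols satisfying (A2) and (1) if and only if $(A_\lambda,B_\lambda)$ is controllable for every complex $\lambda$.
2. If $\Delta$ has simple zeros, a polynomial $r>0$ on $\Lambda$ serves all these protocols if and only if $\Delta$ divides $r$.

*Proof.* Let $h=\frac12\big(p-(-1)^dp^\sim\big)$ be the part of $p$ with the parity of $d-1$. By the Hermite–Biehler theorem, for $\lambda\in\Lambda$ it has $d-1$ simple imaginary zeros, and $p+\gamma h$ is Hurwitz for all $\gamma\ge0$.

Take $K=\delta c_h$, which is polynomial by (5). Then $p_K=p+\delta h$, so (A2) holds. Since $ph^\sim+p^\sim h=2hh^\sim$, we have $\Phi=\delta(\delta+2)hh^\sim$. Hence (1) holds, and Lemma 2 forces

$$Q=r\,(1+2/\delta)\,K^\top K.\tag{7}$$

It remains to show that $K(\lambda_0)\ne0$ at each zero $\lambda_0$ of $\delta$. Suppose instead that $K(\lambda_0)=0$, and form $\mathcal T$ as above with $t=\lambda-\lambda_0$. Then $(\delta/t)c_h$ has entries in $\mathcal O$.

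The adjugate expansion gives $N=\sum_ja_j(s)A_\lambda^{j-1}B_\lambda$ with $a_j\in\mathbb R[\lambda,s]$. So row $j$ of $\mathcal C^{-1}$ is $q\,a_j(A_\lambda)$, and row $j$ of $\mathcal C^{-1}h(A_\lambda)$ is $c_ha_j(A_\lambda)$. It follows that $(\delta/t)h(A_\lambda)$ kills $\mathcal T$.

The eigenvalues of $A_\lambda$ on $\mathcal T/t\mathcal T$ are the uncontrollable eigenvalues $s_0$ at $\lambda_0$. For each of them, $h(s_0)=\pm\frac12p(-s_0)\ne0$. By Nakayama's lemma, $h(A_\lambda)$ is surjective on $\mathcal T$.

Therefore $\delta/t$ kills $\mathcal T$, which means that $(\delta/t)\mathcal C^{-1}$ has no pole at $\lambda_0$. This contradicts the definition of $\delta$. So (7) is polynomial exactly when $\delta$ divides $r$. Statements 1 and 2 now follow from Theorems 1 and 2. ∎

**Corollary 1.** Consider all single-input plants with $d$ states and all protocols satisfying (A1), (A2) and (1). The largest value of $\deg r_K$ is $d(d+1)/2$. Among plants with $E=0$, it is $d(d-1)/2$.

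*Proof.* The column $A_\lambda^jB_\lambda$ has degree at most $j+1$, or at most $j$ if $E=0$. Theorem 2 gives the upper bounds.

For the lower bounds, shift $\lambda$ so that $\Lambda\subset[0,\infty)$. Take

$$A_\lambda=\operatorname{diag}(-2^j\lambda-4^j)_{j=1}^d,\qquad B_\lambda=(1,\dots,1)^\top.$$

Then $\Delta$ is a Vandermonde determinant, proportional to $\prod_{i<j}(\lambda+2^i+2^j)$. It has $d(d-1)/2$ simple zeros.

At the zero indexed by $i<j$, the uncontrollable eigenvalue is $2^{i+j}$. Resonance would require $4^l=2^{i+j}+2^{i+l}+2^{j+l}$ for some $l$. If $l\le j$, the right side is too large. If $l>j$, it is a sum of three distinct powers of two. So the plant is nonresonant and Theorem 3 applies.

For $E\ne0$, use $B_\lambda=(\lambda+b_1,\dots,\lambda+b_d)^\top$. If the $b_j>0$ are distinct and avoid a finite set, this adds $d$ simple, nonresonant zeros. ∎

## V. Applications to consensus

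Consensus protocols need not satisfy (A2) at $\lambda=0$. However, the proofs of Theorems 1 and 2 use (A2) only to pass between optimality and identity (2).

**Corollary 2.** Let $D=E=0$, $d_u=1$ and $\Lambda=[0,\lambda_+]$, and assume (A1) and (1). Suppose $K(0)=0$ and $A-BK(\lambda)$ is Hurwitz for $0<\lambda\le\lambda_+$. Then there is a polynomial $Q\succeq0$ on $\Lambda$, with $Q(0)=0$, that has the following property. On every connected graph whose Laplacian $M$ has spectrum in $\Lambda$, the protocol minimizes

$$\int_0^\infty\big(x^\top Q[M]x+|u|^2\big)\,dt$$

among all controls that achieve consensus.

*Proof.* Here $\Delta$ is constant, so (2) has a polynomial solution $Q\succeq0$ with $r=1$. At $\lambda=0$ we have $\Pi=0$, and controllability gives $Q(0)=0$. The zero input is therefore optimal in the consensus direction. Lemma 1 applies in all other directions. ∎

This special case can also be deduced directly from [11].

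## VI. Illustrative examples

### A. A protocol without communication

The protocol of Theorem 3 may itself have a long range. Quadratic growth of $\deg r_K$ does not depend on this.

**Theorem 4.** Let $\Lambda\subset[0,\infty)$, $m\ge1$ and $d=4m+1$. There are a single-input plant with $E=0$ and a *constant* protocol, satisfying (A1), (A2) and (1), for which $\deg r_K\ge(d-1)^2/4$.

*Proof.* Put $\alpha(s)=(s+1)^m(s+2)^m$. Let

$$Y(s)=\sum_{j=1}^m\Big(\frac{\gamma_j}{(s+1)^j}+\frac{\gamma_j'}{(s+2)^j}\Big)$$

be the sum of the principal parts of $1/(\alpha\alpha^\sim)$ at $-1$ and $-2$. Then $Y+Y^\sim=1/(\alpha\alpha^\sim)$ and $\gamma_m\gamma_m'\ne0$.

The states are $y$ and $\xi_j,z_j,z_j',\eta_j$ for $1\le j\le m$. Set $\omega_j=\lambda+j$, $\xi_0=y$, $\eta_{m+1}=0$, and

$$v=\sum_{j=0}^m(-1)^j\binom mj\xi_j,\qquad w=\sum_{j=1}^mz_j.$$

The modal dynamics, which are affine in $\lambda$, are

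$$\begin{aligned}
\dot\xi_j&=-2\xi_j+\xi_{j-1},\\
\dot z_j&=-\omega_jz_j'+v,\qquad\dot z_j'=\omega_jz_j,\\
\dot\eta_j&=-\eta_j+\eta_{j+1}+\tbinom mjw+\gamma_jy,\\
\dot y&=\tfrac12y-w-\eta_1-\textstyle\sum_{j=1}^m\gamma_j'\xi_j+u.
\end{aligned}$$

The protocol is $u=-y$ at each subsystem.

*Verification of the assumptions.* Define

$$\psi=\Big(\frac{s+1}{s+2}\Big)^m,\qquad X=\sum_j\frac{s}{s^2+\omega_j^2},\qquad\beta=\prod_j(s^2+\omega_j^2).$$

In transfer function terms, $v=\psi y$ and $w=X\psi y$. Also

$$w+\eta_1=\psi^{-1}w+\sum_j\gamma_j(s+1)^{-j}y.$$

The two filters cancel, and we obtain $u=Uy$ with $U=s-\frac12+X+Y$.

For $\lambda\ge0$, the reduced denominator of $U$ is $\alpha\beta$. Thus $1/U$ has McMillan degree $d$, and the realization is minimal. This gives (A1), together with

$$p=\alpha\beta U,\qquad p_K=\alpha\beta(U+1).$$

In the closed right half-plane, $\operatorname{Re}Y\ge0$ by the minimum principle, and $\operatorname{Re}X\ge0$ away from the zeros of $\beta$. So $\operatorname{Re}(U+1)\ge\frac12$ there. At the zeros of $\beta$ we have $p_K=p\ne0$. This gives (A2).

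Finally,

$$\Phi=\alpha\alpha^\sim\beta\beta^\sim(1+U+U^\sim)=\beta\beta^\sim.$$

Hence (1) holds, and Lemma 2 forces $Q=r\,c^\top c$ with $c=c_\beta$.

*The poles of $c$.* Let $\Theta=N/(\alpha\beta)$ be the transfer function from $y$ to the state. Then $c\Theta=1/\alpha$. The $\eta_j$ component of $\Theta$ is $b_jX\psi+g_j$, where

$$b_j=\sum_{l=j}^m\binom ml(s+1)^{j-l-1},\qquad g_j=\sum_{l=j}^m\gamma_l(s+1)^{j-l-1}.$$

Both $b_j$ and $g_j$ have a pole of order exactly $m-j+1$ at $-1$. The products $b_jX\psi$, and all other components of $\Theta$, are regular there.

Comparing principal parts at $-1$ shows that the entries $c_{\eta_j}$ do not depend on $\lambda$, and that $c_{\eta_1}\ne0$. Therefore $\tau=\sum_jc_{\eta_j}b_j$ is independent of $\lambda$. Its only pole is at $-1$, of order exactly $m$.

The residue of $c\Theta$ at $s=\mathrm i\omega_j$ must vanish:

$$\tfrac12\psi(\mathrm i\omega_j)\big(c_{z_j}-\mathrm ic_{z_j'}+\tau(\mathrm i\omega_j)\big)=0.$$

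Taking the real part of the last factor gives

$$c_{z_j}=-\tfrac12\big(\tau(\mathrm i\omega_j)+\tau(-\mathrm i\omega_j)\big).$$

As a rational function of $\lambda$, this has poles of order $m$ at $-j\pm\mathrm i$. Since each $r_Kc_{z_j}^2$ is a polynomial, $r_K$ is divisible by

$$\prod_{j=1}^m\big(1+(\lambda+j)^2\big)^{2m}.$$

The degree of this product is $4m^2=(d-1)^2/4$. ∎

For $m=1$ we have $\gamma_1=\frac16$, $\gamma_1'=-\frac1{12}$, and

$$cx=6\eta_1-\xi_1+\frac{6(\xi_1-z_1-\omega_1z_1')}{1+\omega_1^2}.$$

So the law $u_i=-y_i$ for this five-state subsystem requires the four-hop weight $H=(M^2+2M+2I)^2$, or a polynomial multiple of it.

### B. Subsystems with two inputs

**Proposition 3.** Let $D=E=0$ and $R=I_2$. Let each subsystem consist of an oscillator and an integrator:

$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=-\xi_1+u_1,\qquad\dot\xi_3=u_2.$$

For any polynomial $\theta\ge1$ on $\Lambda$, the protocol $u_1=-\xi_2$, $u_2=\xi_1-\theta(\lambda)\xi_3$ satisfies (A2) and (1), and $r_K=\theta$. In particular, no one control coupling serves all optimal protocols of this plant.

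*Proof.* Assumption (A1) is clear, and the closed loop is block triangular and Hurwitz. In Lemma 1, the equation $B^\top P=rK$ fixes every entry of $P$ except $P_{11}$. With $\zeta=\xi_1-\theta\xi_3$, we find

$$\xi^\top Q\xi=r(\xi_2^2+\zeta^2)-2\xi_2\big((P_{11}-r)\xi_1-r\xi_3\big).$$

Nonnegativity forces the last bracket to vanish whenever $\zeta=0$. So $P_{11}-r=r/\theta$, and

$$\xi^\top Q\xi=r\big(\xi_2^2+\zeta^2-2\xi_2\zeta/\theta\big).$$

This form is nonnegative because $\theta\ge1$. Its coefficient of $\xi_1\xi_2$ is $-2r/\theta$, so it is polynomial exactly when $\theta$ divides $r$. ∎

### C. Arbitrary weights on a cycle

The lower bounds do not come from insisting that the weights be polynomials in $M$.

**Corollary 3.** Let $\Lambda=[0,4]$, and take any of the protocols constructed in Theorem 3, Theorem 4 or Proposition 3. There is a constant $C$, independent of $n$, with the following property. Suppose $M$ is the Laplacian of the $n$-cycle and the protocol is optimal for some $(H,\mathcal Q)$. Then either $H$ has range at least $\deg r_K$, or $\mathcal Q$ has range greater than $\lfloor n/2\rfloor-C$.

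*Proof.* In each construction, the only positive semidefinite solution of (2) at any $\lambda\in\Lambda$ is $Q=rZ/r_K$. Here $Z$ is a fixed matrix polynomial and the fraction $Z/r_K$ is in lowest terms. Put $C=\deg r_K+\deg Z$.

For $\varphi\in(2\pi/n)\mathbb Z$, the vectors $(\cos j\varphi)_j$ and $(\sin j\varphi)_j$ lie in the eigenspace of $\lambda=2-2\cos\varphi$. Apply Proposition 1(a) to both and add. This shows that (2) holds at $\lambda$ with

$$r(\lambda)=\sum_{i,j}H_{ij}\,T_{\operatorname{dist}(i,j)}(1-\tfrac\lambda2)>0,\qquad Q(\lambda)=\sum_{i,j}\mathcal Q_{ij}\,T_{\operatorname{dist}(i,j)}(1-\tfrac\lambda2)\succeq0,$$

where $T_k$ is the Chebyshev polynomial of degree $k$. Hence $r_KQ-rZ$ vanishes at $\lfloor n/2\rfloor+1$ distinct points.

If both alternatives failed, this polynomial would have degree at most $\lfloor n/2\rfloor$, so it would vanish identically. Then $r_K$ would divide $r$, a nonzero polynomial of smaller degree. ∎

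## VII. Conclusion

For controllable subsystems and a compact spectral interval, an optimal stabilizing finite-hop protocol always has a finite-hop cost, but that cost may have to couple distant inputs. For single-input subsystems, the controllability determinant supplies one control weight for all such protocols, and its degree gives the exact worst-case range. For two-input subsystems, the required coupling can depend without bound on the protocol.

Two questions remain open. Our proof makes the state weight polynomial but does not bound its degree. Also, for constant single-input protocols with $E=0$ and $d=4m+1$, we have only located the worst-case range between $(d-1)^2/4$ and $d(d-1)/2$.

## Appendix: Proof of Proposition 2

We use the following result of [10]. *Let $k$ be a formally real field. A symmetric matrix over $k[\omega]$ that is positive semidefinite in every ordering of $k(\omega)$ equals $V^\top V$ for some rectangular matrix $V$ over $k[\omega]$.*

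For $k=\mathbb R(\mu)$, the hypothesis holds if the matrix is positive semidefinite at every real point where it is defined. Indeed, its principal minors are then sums of squares by Artin's theorem.

(a) Substitute $\lambda=(\lambda_-+\lambda_+\mu^2)/(1+\mu^2)$. Then $\mu^2=\sigma$, and real $\mu$ gives $\lambda\in\Lambda$. Write $G(\mathrm i\omega)=G_1+\mathrm iG_2$ with $G_1,G_2$ over $\mathbb R(\mu)[\omega]$. The quoted result gives

$$\begin{bmatrix}G_1&-G_2\\G_2&G_1\end{bmatrix}=V^\top V.$$

Define a matrix $F$ over $\mathbb C(\mu)[s]$ by

$$F(\mathrm i\omega)=\frac1{\sqrt2}\,V\begin{bmatrix}I\\-\mathrm iI\end{bmatrix}.$$

Then $G=\bar F^\sim F$, where the bar conjugates the coefficients. Write $F=F_1+\mathrm iF_2+\mu F_3+\mathrm i\mu F_4$ with each $F_j$ over $\mathbb F[s]$. Averaging over the automorphisms $\mathrm i\mapsto\pm\mathrm i$ and $\mu\mapsto\pm\mu$, which fix $G$, yields

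$$G=F_1^\sim F_1+F_2^\sim F_2+\sigma\,(F_3^\sim F_3+F_4^\sim F_4).$$

The rows of the $F_j$ are the required $a_l$.

(b) The entry $\Phi_{jj}$ has degree below $2\kappa_j$. On the imaginary axis it equals $\sum_l\sigma_l|a_{lj}|^2$, and the leading terms of this sum cannot cancel. So $\deg a_{lj}<\kappa_j$, and therefore $a_l=c_lN$.

The rational matrix $\tilde Q=\sum_l\sigma_lc_l^\top c_l$ satisfies $\Psi^\sim\tilde Q\Psi=\Pi$. It is positive semidefinite on $\Lambda$ away from its poles.

Suppose it had a pole $\lambda_0\in\Lambda$. Its leading Laurent coefficient $Q'$ would be nonzero and semidefinite, and would satisfy $\Psi^\sim Q'\Psi=0$ at $\lambda_0$. Then $Q'\Psi(\cdot,\lambda_0)=0$, which contradicts controllability.

Hence the least common denominator $r$ of $\tilde Q$ has no zero in $\Lambda$. Choose its sign to be positive there, and put $Q=r\tilde Q$. ∎
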